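# The sample complexity of intrinsic dimensionality estimation on isometrically curved balls

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimators of high intrinsic dimensionality (id) are often calibrated on uniformly sampled unit balls and then applied to non-linearly embedded data. We ask how many points any estimator needs when the data are exactly such a ball, embedded by an unknown local isometry with curvature at most $\kappa$ and no bottleneck narrower than $1/(2\kappa)$. For dimensionality $d\ge10$, $\kappa$ above an absolute constant, and unrestricted ambient dimension, the answer is $\binom{d+\lceil\kappa^2\rceil}{d}^{\Theta(1)}$.

The main construction produces exactly isometric embeddings of balls of different dimensionalities whose samples have almost the same law until their size reaches a fixed power of this binomial coefficient. A computationally inefficient estimator recovers the id exactly from a larger fixed power, for a class of densities that includes uniform balls and cubes. The exponent of $d$ is therefore quadratic in the curvature when the curvature is moderate. Exponentially many points are necessary precisely when $\kappa$ is at least of order $\sqrt d$.

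**Keywords** Intrinsic dimensionality estimation · Sample complexity · Lower bounds · Isometric embeddings

## 1 Introduction

High dimensional feature vectors are commonly modeled as points $\psi(z_1),\dots,\psi(z_N)\in\mathbb R^D$, where the $z_i$ are independent draws from a density on $\mathbb R^d$ and $\psi$ is a smooth, locally isometric map. The number $d$ is the *intrinsic dimensionality* (id) of the data.

Rozza et al. (2012) work in this model and concentrate on non-linear maps with $d\ge10$. Their estimators $\mathrm{MiND_{ML}}$, $\mathrm{MiND_{KL}}$ and IDEA all take the uniformly sampled unit ball as their reference. Following Eckmann and Ruelle (1992), they hold that the required number of points grows exponentially with $d$. They propose simulation and extrapolation to lessen this requirement, and they leave finite sample bounds as future work.

We determine how far any such improvement can go. We give the estimator the most favorable density, the uniform one on the unit ball, and we let only the embedding be unknown. Suppose that its curvature is at most $\kappa$ and that it has no bottleneck below the corresponding scale. The relevant quantity is then

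$$\Lambda(d,\kappa)=\binom{d+\lceil\kappa^2\rceil}{d}.$$

For $d\ge10$ and $\kappa$ above an absolute constant $\kappa_0$, we prove that $\Lambda^{c}$ points are necessary and $\Lambda^{C}$ are sufficient, where $c,C>0$ are absolute constants.

| Curvature ($\kappa\ge\kappa_0$) | Number of points |
|---|---|
| $\kappa\le d^{0.49}$ | $d^{\Theta(\kappa^2)}$ |
| $\kappa\asymp\sqrt d$ | $e^{\Theta(d)}$ |
| $\kappa\ge2\sqrt d$ | $(\kappa/\sqrt d)^{\Theta(d)}$ |

The lower bound also excludes rough estimates: with $\Lambda^c$ points, $d$ cannot be told from any prescribed larger dimensionality up to $\Lambda^c$. The examples are noiseless, intrinsically flat and exactly uniform, but they use a large ambient dimension. The upper bound holds in every ambient dimension. It requires known bounds on $d$ and $\kappa$ and a regularity condition on the density, and it is not computationally efficient. The constants $c$ and $C$ are far apart, so it is the order of $\log N$ that we determine.

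Sect. 2 reviews earlier work, and Sect. 3 states the model and the results. Sect. 4 constructs the examples, and Sect. 5 applies the construction to estimators based on normalized distances. Sect. 6 describes the matching estimator, and Sect. 7 lists open problems.

## 2 Related works

A recent survey of id estimators is Binnie et al. (2025). The argument of Eckmann and Ruelle (1992) concerns the correlation dimension algorithm, and that of Rozza et al. (2012, Sect. 4) concerns nearest neighbor statistics. Neither is a lower bound for arbitrary estimators. Indeed, the methods of Ceruti et al. (2014) and Johnsson et al. (2015) are accurate on linearly embedded balls with very small samples (Bac and Zinovyev 2020).

Kim et al. (2019) do prove a minimax lower bound. They study the decay in $N$ of the error probability over a large class of manifolds and densities, whereas we fix the intrinsic geometry and the density and let $d$ grow. The finite sample guarantees of Block et al. (2022) and Grillet and Souto (2022) apply to general manifolds of positive reach, with sample sizes at least exponential in $d$. Dutta et al. (2026) compute and remove the leading curvature bias of a likelihood estimator in the small radius limit.

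We borrow several ideas.

- Flat tori whose curvature is bounded independently of the dimension, built from frequencies with prescribed fourth moments, appear in Gromov (2022).
- Restoring a metric by means of additional oscillating coordinates goes back to Nash (1956).
- Bubeck et al. (2016) compare Gram matrices with Gaussian matrices to show that a latent dimension cannot be detected.
- Bizeul and Klartag (2025) bound the metric entropy of Lipschitz functions through low degree expansions, and use it for regression with observed inputs.
- Selection from a finite cover follows Yatracos (1985), and scoring coordinates by their Dirichlet energy is the principle behind Laplacian eigenmaps (Belkin and Niyogi 2003).

The two main new steps are a randomization that leaves the metric exactly Euclidean (Lemma 4), and a tail estimate that lets the upper bound match for all large $\kappa$ (Lemma 6).

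## 3 The model and the main results

We write $\mathcal B_d$ for the closed unit ball, $|\cdot|$ for the Euclidean or Frobenius norm, and $J_f$ for the Jacobian matrix of $f$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For positive integers $x\le y$,

$$x\log(1+y/x)\le\log\binom{x+y}{x}\le3x\log(1+y/x).\tag{1}$$

Hence $\log\binom{d+s}{d}$ changes by at most a constant factor if $d$ or $s$ is multiplied by a constant, or if $s$ is replaced by $\lceil s(1+s/d)\rceil$.

### 3.1 Embeddings and densities

**Definition 1** Let $\kappa\ge1$. A smooth map $\psi:\mathbb R^d\to\mathbb R^D$ is *$\kappa$-regular* if:

- (R1) $J_\psi^TJ_\psi=I$ everywhere;
- (R2) $|\partial_u^2\psi|\le\kappa$ everywhere, for all unit vectors $u$;
- (R3) $|\psi(z)-\psi(z')|\ge1/(2\kappa)$ whenever $z,z'\in\mathcal B_d$ and $|z-z'|\ge1/\kappa$.

By polarization, (R2) gives $|\partial_u\partial_v\psi|\le\kappa$ for unit $u,v$. By Taylor's formula, (R1) and (R2) give

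$$|\psi(z)-\psi(z')|\ge|z-z'|/2\qquad\text{if }|z-z'|\le1/\kappa.\tag{2}$$

The lower bound uses only the uniform law on $\mathcal B_d$. The upper bound allows an unknown law of the following kind.

**Definition 2** The law of a random point $z\in\mathcal B_d$ is *admissible* if, for some $\sigma\ge1/\sqrt{3d}$:

- (A1) it is the law of $T(g)$, where $g$ is standard Gaussian in $\mathbb R^d$ and $T:\mathbb R^d\to\mathcal B_d$ is $2\sigma$-Lipschitz;
- (A2) $\operatorname{Cov}(z)\succeq\sigma^2I$;
- (A3) $\operatorname{Var}f(z)\le\frac43\sigma^2\,\mathbb E|\nabla f(z)|^2$ for all smooth $f$, and there are $d$ square integrable functions such that $\frac43$ can be replaced by $\frac23$ whenever $f$ is uncorrelated with all of them.

Taking the trace in (A2) shows that $\sigma\le1/\sqrt d$.

**Lemma 1** *The uniform law on $\mathcal B_d$ is admissible for $d\ge10$. The uniform law on the inscribed cube is admissible for every $d$.*

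*Proof* For the ball take $\sigma^2=1/(d+2)$, so that (A2) is an equality. Let $T(g)=\rho(|g|)\,g/|g|$, where $\rho(r)=\mathbb P(|g|\le r)^{1/d}$. The ratio $\rho(r)/r$ is decreasing, so

$$0\le\rho'(r)\le\rho(r)/r\le(2\pi)^{-1/2}\operatorname{vol}(\mathcal B_d)^{1/d}\le\sqrt{e/d}\le2\sigma.$$

This proves (A1).

For (A3), expand $f=\sum f_{l,i}(r)Y_{l,i}$ in orthonormal spherical harmonics, with $r=|z|$. Then

$$\mathbb E|\nabla f|^2\ge\sum_{l,i}\mathbb E\big[(f_{l,i}')^2+l(l+d-2)f_{l,i}^2\big].$$

The variable $-d\log r$ is standard exponential, and this law has Poincaré constant 4 (Bobkov and Ledoux 1997). Hence $\mathbb E(f'_{l,i})^2\ge\frac{d^2}4\operatorname{Var}f_{l,i}$.

The ratio of energy to variance is therefore at least $d^2/4$ for $l=0$, at least $d-1$ for $l=1$, and at least $2d$ for $l\ge2$. If $f$ is uncorrelated with the coordinates of $z/|z|$, then $\mathbb Ef_{1,i}=0$, and the ratio for $l=1$ is at least $d^2/4$. For $d\ge10$ we have $d-1\ge\frac34(d+2)$ and $\min(2d,d^2/4)\ge\frac32(d+2)$, which proves (A3).

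For the cube take $\sigma^2=1/(3d)$. The coordinatewise quantile map is $\sqrt{6/\pi}\,\sigma$-Lipschitz. The Neumann eigenvalues are $\pi^2|\nu|^2/(12\sigma^2)$ for $\nu\in\mathbb Z_{\ge0}^d$, and $\pi^2/12>3/4$. □

### 3.2 Statements

**Theorem 1** *There are absolute constants $\kappa_0,c,C>0$ such that the following holds. Let $d\ge10$, $\kappa\ge\kappa_0$ and $\Lambda=\Lambda(d,\kappa)$. Then $\Lambda^c\ge2d$. Moreover, let $d<d'\le\Lambda^c$ and $D\ge(d')^{C\kappa^2}$. There are random $\kappa$-regular maps $\psi:\mathbb R^d\to\mathbb R^D$ and $\psi':\mathbb R^{d'}\to\mathbb R^D$ such that, for every $N\le\Lambda^c$, the laws of*

$$\big(\psi(z_1),\dots,\psi(z_N)\big)\quad\text{and}\quad\big(\psi'(z'_1),\dots,\psi'(z'_N)\big)$$

*are within total variation distance $\Lambda^{-c}$. Here the $z_i$ and $z_i'$ are uniform on $\mathcal B_d$ and $\mathcal B_{d'}$, independent of each other and of the maps.*

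In particular, every rule that decides between $d$ and $d'$ from $N\le\Lambda^c$ points errs with probability at least $(1-\Lambda^{-c})/2>0.47$ on some fixed $\kappa$-regular embedding.

**Theorem 2** *For all $\bar d\ge1$, $\kappa\ge1$ and $D$, there is an estimator that uses at most $\Lambda(\bar d,\kappa)^C$ independent points and has the following property. For every $d\le\bar d$, every admissible law on $\mathcal B_d$ and every $\kappa$-regular $\psi:\mathbb R^d\to\mathbb R^D$, it returns $d$ with probability at least $4/5$.*

Let $N^*(d,\kappa)$ be the smallest sample size with which, in every ambient dimension, some estimator identifies with probability at least $4/5$ the id of each uniformly sampled, $\kappa$-regularly embedded unit ball of dimensionality in $\{d,\dots,2d\}$. The two theorems, Lemma 1 and Eq. (1) give the following.

**Corollary 1** *For $d\ge10$ and $\kappa\ge\kappa_0$, we have $\Lambda(d,\kappa)^c\le N^*(d,\kappa)\le\Lambda(d,\kappa)^C$.*

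## 4 Balls that cannot be told apart

We first embed a ball so that independent points are almost exactly orthogonal. This is not sufficient, since an estimator may read arbitrarily small inner products. We then cover those inner products with a random term that does not affect the metric.

In this section $m\ge10$ denotes the dimensionality of the ball.

### 4.1 Theoretical results

A *kernel* will mean a function $K(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is a smooth map from $\mathbb R^m$ to the unit sphere of a finite dimensional Euclidean space. Its *metric* is $J_\phi^TJ_\phi$, which is also the matrix of mixed second derivatives of $K$ on the diagonal. We say that $K$ has *size at most $s$* if, everywhere and for all unit $u$,

$$|\partial_u\phi|^2\le s,\qquad|\partial_u^2\phi|^2\le3s^2.$$

We use two operations.

A convex combination of kernels is a kernel, realized by a weighted direct sum. Both the metric and $|\partial_u^2\phi|^2$ are averaged with the same weights.

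A product of kernels is a kernel, realized by $\phi=\phi_1\otimes\phi_2$. Since $\langle\phi_i,\partial_u\phi_i\rangle=0$ and $\langle\phi_i,\partial_u^2\phi_i\rangle=-|\partial_u\phi_i|^2$, the metrics add, and

$$|\partial_u^2\phi|^2=|\partial_u^2\phi_1|^2+|\partial_u^2\phi_2|^2+6|\partial_u\phi_1|^2|\partial_u\phi_2|^2.$$

Hence the size bounds add as well.

**Lemma 2** *Let $p\ge1$. Suppose that $K$ has metric $\lambda^2I$ with $400p\le\lambda^2\le401p$, has size at most $C_0p$, and satisfies*

$$1-K(z,z')\ge\tfrac12\big(1-e^{-4p|z-z'|^2}\big)\qquad(z,z'\in\mathcal B_m).\tag{3}$$

*Then $\psi=\phi/\lambda$ is $\kappa$-regular for every $\kappa\ge C_1\sqrt p$, where $C_1$ depends only on $C_0$.*

*Proof* Condition (R1) is immediate, and (R2) holds with $\kappa_1=C_0\sqrt p$. Let $\kappa\ge\kappa_1$ and $|z-z'|\ge1/\kappa$.

If $|z-z'|\le1/\kappa_1$, then Eq. (2), applied with $\kappa_1$, gives (R3). Otherwise Eq. (3) gives

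$$|\psi(z)-\psi(z')|^2=\frac{2(1-K)}{\lambda^2}\ge\frac{1-e^{-4/C_0^2}}{401p},$$

which is at least $1/(4\kappa^2)$ when $C_1$ is large enough. □

### 4.2 The base embedding

**Lemma 3** *There is a kernel $Q$ on $\mathbb R^m$, realized in dimension at most $m^C$, with metric $400I$ and size at most $C$, such that $|Q(z,z')|\le e^{-4|z-z'|^2}$ on $\mathcal B_m$. Moreover, for independent uniform $z,z'\in\mathcal B_m$,*

$$\mathbb P\big(|Q(z,z')|>\delta\big)\le6e^{-cm\delta^2}\qquad(\delta>0).\tag{4}$$

*Proof* By Carathéodory's theorem there is a random vector $\omega$, taking at most $\binom{m+4}4$ values, with the same moments up to order four as a uniform point of $\{\pm1\}^m$. Thus $\mathbb E\langle\omega,x\rangle^2=|x|^2$ and $\mathbb E\langle\omega,x\rangle^4\le3|x|^4$. The Taylor bounds for the cosine give

$$0\le\mathbb E\cos\langle\omega,x\rangle\le1-|x|^2/4\qquad\text{if }|x|^2\le2.$$

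For $0\le s\le400$ put

$$G_s(z,z')=\Big(\mathbb E_\omega\cos\big\langle\omega,\sqrt{s/800}\,(z-z')\big\rangle\Big)^{800}.$$

This kernel has metric $sI$ and size at most $s$. On $\mathcal B_m$ it satisfies $0\le G_s\le e^{-s|z-z'|^2/4}$.

We now move the typical value of the kernel to zero. For independent uniform points, $\mathbb P(|z-z'|\le r)\le r^m$, so $\mathbb EG_{24}\le2^{-m}+e^{-3/2}<1/2$. Since $G_0=1$, there is $s_0\le24$ with $\mathbb EG_{s_0}=1/2$.

Let $y(z)$ realize $G_{s_0}$. Then $|\mathbb Ey|^2=1/2$, so $b=\sqrt2\,\mathbb Ey$ is a unit vector. Put $\ell=\langle y,b\rangle$ and

$$\phi_1=2\ell y-b,\qquad\phi_2=\tfrac13\big(2\ell y+b,\ \sqrt8\,(y-\ell b)\otimes y\big).$$

Write $K_i=\langle\phi_i(z),\phi_i(z')\rangle$, $\ell=\ell(z)$ and $\ell'=\ell(z')$. Expanding gives

$$K_1=4\ell\ell'G_{s_0}-2\ell^2-2\ell'^2+1,\qquad K_1+9K_2=8G_{s_0}^2+2.\tag{5}$$

On the diagonal, these identities show that $\phi_1$ and $\phi_2$ are unit vectors. Both are affine functions of $y\otimes y$ with linear parts of operator norm at most 3, so $K_1$ and $K_2$ have size at most $C$. By the second identity, the metric of $K_1$ plus nine times that of $K_2$ equals $16s_0I$. Therefore

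$$Q=K_1\,K_2^{\,9}\,G_{400-16s_0}$$

has metric $400I$ and size at most $C$. Since $400-16s_0\ge16$, it satisfies $|Q|\le e^{-4|z-z'|^2}$ on $\mathcal B_m$. It is built by a bounded number of tensor products, which gives the dimension bound.

Finally, $|Q|\le|K_1|$. The variables $\ell,\ell',G_{s_0}$ lie in $[-1,1]$ and have means $2^{-1/2},2^{-1/2},1/2$. The first polynomial in Eq. (5) vanishes at these means. By Lemma 1, each variable is a $C/\sqrt m$-Lipschitz function of a standard Gaussian vector. The Gaussian concentration inequality

$$\mathbb P(|f-\mathbb Ef|>\delta)\le2e^{-\delta^2/(2\operatorname{Lip}(f)^2)},$$

applied to the three variables, gives Eq. (4). □

The base kernel is $t=Q^p$, for an integer $p\ge1$. It has metric $400pI$ and size at most $Cp$. We claim that for every $m\ge d\ge10$,

$$\mathbb E|t(z,z')|\le2\binom{d+p}{d}^{-c}.\tag{6}$$

Integrating Eq. (4) gives $\mathbb E|t|\le(Ap/d)^{p/2}$ for an absolute constant $A\ge2$. If $p\le d/A^2$, this is at most $(p/d)^{p/4}$, and Eq. (1) applies.

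If $p>d/A^2$, put $r=(1+p/d)^{-1/4}$. Using $\log(1+x)\le x/\sqrt{1+x}$, we obtain

$$\mathbb E|t|\le r^m+e^{-4pr^2}\le2(1+p/d)^{-d/4}.$$

In this range $\log\binom{d+p}d\le Cd\log(1+p/d)$, which completes the proof of Eq. (6).

### 4.3 Random correction

**Lemma 4** *Let $N$ exceed an absolute constant, let $10\le m\le N$, and suppose that $\mathbb E|t|\le N^{-103}$. There is a random kernel $K$ with the following properties.*

1. *It always satisfies the hypotheses of Lemma 2, with an absolute $C_0$ and with $\lambda$ depending only on $p$ and $N$.*
2. *It is realized in dimension at most $N^Cm^{Cp}$.*
3. *For independent uniform $z_1,\dots,z_N\in\mathcal B_m$, the vector $(K(z_i,z_j))_{i<j}$ is within total variation distance $C/N$ of a vector of independent centered Gaussians whose common variance depends only on $N$.*

*Proof* Put $n=N^{18}$ and $\eta=N^{-100}$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians conditioned on $|\xi_j|\le N$. Writing $x=z-z'$ and $S(\theta)=\sum_{j=1}^n\cos j\theta$, define

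$$W=\sum_{j=1}^n(N+\xi_j)\cos jx_1,\qquad U=\sum_{l=1}^mS(x_l),$$

$$K=t+\eta\,W(1-t)^2-4\eta N\,(mn-U)\,t.\tag{7}$$

*Geometry.* Rearranging Eq. (7) gives

$$K=(1-4\eta Nmn)\,t+\eta W+\eta Wt^2+2\eta(2NU-W)\,t.\tag{8}$$

We have $0\le N+\xi_j\le2N$, and $K=1$ on the diagonal. So Eq. (8) is a convex combination of the kernels $t$, $\cos jx_1$, $t^2\cos jx_1$ and $t\cos jx_l$. Thus $K$ is a kernel, and property 2 holds.

The terms other than $t$ have total weight $4\eta Nmn\le4N^{-80}$, and each has size at most $Cp+N^{36}$. Hence $K$ has size at most $Cp$. The weight of $t$ is at least $1/2$, which gives Eq. (3).

The only random term of Eq. (7) is $\eta W(1-t)^2$. It vanishes to fourth order on the diagonal, so it does not contribute to the metric. The metric of $K$ is therefore $\lambda^2I$, with

$$\lambda^2=400p+4\eta N\sum_{j=1}^nj^2\in[400p,401p].$$

This proves property 1.

*Law of the inner products.* Removing the conditioning on the $\xi_j$ changes the law of the values of Eq. (7) by at most $2ne^{-N^2/2}\le1/N$. We may therefore treat the $\xi_j$ as Gaussian.

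For a pair $\alpha=(i,j)$ with $i<j$, let $\theta_\alpha$ be the first coordinate of $z_i-z_j$, and let $t_\alpha=t(z_i,z_j)$. Consider the event on which, for all $\alpha\ne\beta$,

$$|t_\alpha|\le N^{-100},\qquad|\theta_\alpha|\ge N^{-6},\qquad|\theta_\alpha\pm\theta_\beta|\ge N^{-6}.\tag{9}$$

By Markov's inequality, the first condition fails with probability at most $1/N$.

The other conditions involve at most $N^4$ linear expressions. Each contains the first coordinate of some point with coefficient $\pm1$, and this coordinate has density at most $\operatorname{vol}(\mathcal B_{m-1})/\operatorname{vol}(\mathcal B_m)\le\sqrt m\le N$. These conditions therefore fail with probability at most $2/N$.

Fix points satisfying Eq. (9), and put $Y_\alpha=K(z_i,z_j)/(\eta\sqrt{n/2})$. The vector $Y$ is Gaussian. For $0<|\theta|\le4$ we have

$$|S(\theta)|\le1/|\sin(\theta/2)|\le5/|\theta|.$$

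The first and third terms of Eq. (7) sum to at most $|t_\alpha|\le\eta$ in absolute value. Hence

$$|\mathbb EY_\alpha|\le C\,\frac{1+N|S(\theta_\alpha)|}{\sqrt n}\le CN^{-2},$$

$$\operatorname{Cov}(Y_\alpha,Y_\beta)=(1-t_\alpha)^2(1-t_\beta)^2\,\frac{S(\theta_\alpha-\theta_\beta)+S(\theta_\alpha+\theta_\beta)}{n}=\mathbf 1_{\alpha=\beta}+O(N^{-12}).$$

There are fewer than $N^2$ pairs, so $|\mathbb EY|\le C/N$ and $|\operatorname{Cov}Y-I|\le C/N$. The Kullback-Leibler divergence of $Y$ from the standard Gaussian is

$$\tfrac12\big(|\mathbb EY|^2+\operatorname{tr}(\operatorname{Cov}Y-I)-\log\det\operatorname{Cov}Y\big)\le C/N^2.$$

Pinsker's inequality, followed by averaging over the points, proves property 3. □

*Proof of Theorem 1* Take $p=\lfloor\kappa^2/C_1^2\rfloor$, which is positive if $\kappa_0\ge C_1$. By Eqs. (1) and (6), there is an absolute $c>0$ such that $\mathbb E|t|\le2\Lambda^{-300c}$ in every dimension $m\ge d$.

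For any fixed $A$, we can enlarge $\kappa_0$ so that $\Lambda^c\ge Ad$ for all $d\ge10$. Indeed, $\kappa_0^2>2/c$ settles all large $d$, and a further increase settles the finitely many remaining values.

With $A$ large enough, Lemma 4 applies with sample size $N_1=\lceil\Lambda^{2c}\rceil$ to both $m=d$ and $m=d'$. By Lemma 2 it gives two random $\kappa$-regular maps. They have the same $\lambda$, so the Gram matrices of their samples have the same diagonal. By property 3, the laws of these Gram matrices are within total variation distance $C/N_1\le\Lambda^{-c}$.

Since $\Lambda\le(d+1)^{\lceil\kappa^2\rceil}$, both maps fit in $\mathbb R^D$. Compose each with an independent uniformly random orthogonal transformation of $\mathbb R^D$. Configurations with a given Gram matrix form a single orbit of the orthogonal group. The conditional law of the sample given its Gram matrix is therefore the invariant law on that orbit, in both cases.

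The samples thus obey the same total variation bound as their Gram matrices. Smaller samples are obtained by discarding points. □

## 5 Considerations about estimators based on normalized distances

Let $r_j(i)$ be the distance from the $i$th point to its $j$th nearest neighbor, and let $1\le k\le N-2$. We recall two estimators of Rozza et al. (2012).

- The base version of IDEA returns $\hat m/(1-\hat m)$, where $\hat m$ is the average of $r_j(i)/r_{k+1}(i)$ over all $i$ and all $j\le k$.
- $\mathrm{MiND_{ML}}$ maximizes $\sum_i\log\big(kx\rho_i^{x-1}(1-\rho_i^x)^{k-1}\big)$ over real or integer $x\in(0,D]$, where $\rho_i=r_1(i)/r_{k+1}(i)$.

At large fixed curvature both are far from the polynomial sample size of Corollary 1. Their error can also have the opposite sign to the usual underestimation.

**Proposition 1** *For $d\ge10$ and $\kappa\ge\kappa_0$, there is a $\kappa$-regular embedding of the uniformly sampled ball $\mathcal B_d$ with the following property. If $N\le\frac1{10}\exp(c\,d^{1-C/\kappa^2})$, then with probability at least $0.9$ both estimators return at least $d^2/3$, for every $k$.*

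*Proof* Apply Lemma 2 to $t=Q^p$, with $p=\lfloor\kappa^2/C_1^2\rfloor$, and add zero coordinates so that $D\ge d^2$. Distances are almost surely distinct, because $t$ is analytic, symmetric and non-constant.

Use Eq. (4) with $\delta=d^{-2/p}$ and a union bound. With probability at least $0.9$, all pairs satisfy $|t|\le d^{-2}$. Squared distances are proportional to $1-t$, so every ratio of two distances is then at least $e^{-2/d^2}$.

IDEA consequently returns at least $1/(e^{2/d^2}-1)\ge d^2/3$. The derivative of the log-likelihood of $\mathrm{MiND_{ML}}$ is at least

$$N/x+\sum_i\log\rho_i\ge N(1/x-2/d^2),$$

so its maximizer is at least $\lfloor d^2/2\rfloor$. □

## 6 A matching estimator

The estimator searches a finite list for a map $F:\mathbb R^D\to\mathbb R^m$ that has small derivatives on the data and large variance in every direction. Condition (A3) limits this variance when $m>d$. The work lies in finding a short list that contains a good map with $m=d$.

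### 6.1 Theoretical results

Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian law on $\mathbb R^d$. Let $\Pi_q$ be the orthogonal projection onto polynomials of degree at most $q$, applied coordinatewise. Let $L$ be the Ornstein-Uhlenbeck operator, which multiplies the Hermite component of degree $j$ by $j$.

We use the following standard facts (Janson 1997). We have $\mathbb E[f\,Lu]=\mathbb E\langle\nabla f,\nabla u\rangle$. For vector valued Lipschitz $f$,

$$\|f-\Pi_qf\|\le\|J_f\|/\sqrt q,\qquad\Pi_qJ_f=J_{\Pi_{q+1}f}.\tag{10}$$

For a vector valued polynomial $f$ of degree at most $q$,

$$\|f-\mathbb Ef\|\le\|J_f\|\le\sqrt q\,\|f\|,\qquad(\mathbb E|f|^4)^{1/4}\le3^{q/2}\|f\|.\tag{11}$$

The first lemma is a spectral separation argument in the style of Davis and Kahan (1970).

**Lemma 5** *If $w$ is a bounded Lipschitz scalar function, then the operator $f\mapsto\Pi_p\big(w\,(f-\Pi_{4p}f)\big)$ has norm $\Theta\le\operatorname{Lip}(w)/\sqrt p$.*

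*Proof* Clearly $\Theta$ is finite. Let $f_1,f_2$ be scalar polynomials of norm one with $\Pi_pf_1=f_1$ and $\Pi_{4p}f_2=0$, and put $u=L^{-1}f_2$. Integration by parts gives

$$\mathbb E[wf_1f_2]=\mathbb E[w\,u\,Lf_1]+\mathbb E\langle\nabla w,\ f_1\nabla u-u\nabla f_1\rangle.$$

We have $\|Lf_1\|\le p$, $\|\nabla f_1\|\le\sqrt p$, $\|u\|\le1/(4p)$ and $\|\nabla u\|\le1/(2\sqrt p)$. Moreover, $Lf_1$ has degree at most $p$ and $\Pi_{4p}u=0$. Taking the supremum over $f_1,f_2$ gives

$$\Theta\le\frac\Theta4+\frac{3\operatorname{Lip}(w)}{4\sqrt p}.$$

The vector valued case follows by summing over coordinates. □

The next lemma gains a factor of order $d$ over Markov's inequality.

**Lemma 6** *Let $\Delta:\mathbb R^d\to\mathbb R^D$ be $4/\sqrt d$-Lipschitz, with $\|\Pi_{4p}\Delta\|\le1/\sqrt{dp}$. If $a\sqrt p\ge8$, then*

$$\mathbb P\big(|\Delta(g)|\ge2a\big)\le\frac{400}{a^2dp}.$$

*Proof* Since $|J_\Delta|\le4$, Eq. (10) gives $\|\Delta-\Pi_{4p}\Delta\|\le2/\sqrt p$. Put $w=\min\{1,(|\Delta|/a-1)_+\}$, which is $4/(a\sqrt d)$-Lipschitz. By Lemma 5,

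$$\|\Pi_p(w\Delta)\|\le\frac1{\sqrt{dp}}+\frac{4}{a\sqrt{dp}}\cdot\frac2{\sqrt p}\le\frac2{\sqrt{dp}}.$$

The gradient of $w$ vanishes where $|\Delta|>2a$. Hence $|J_{w\Delta}|\le4w+8/\sqrt d$ almost everywhere, and Eq. (10) gives

$$\|w\Delta-\Pi_p(w\Delta)\|\le\frac a2\|w\|+\frac8{\sqrt{dp}}.$$

On the other hand $\|w\Delta\|\ge a\|w\|$, because $w=0$ where $|\Delta|\le a$. Combining the three bounds gives $\|w\|\le20/(a\sqrt{dp})$. The claim follows, since $w=1$ where $|\Delta|\ge2a$. □

Let $\epsilon\le1/200$ be a small positive number, and put $a=\epsilon/\kappa$. The constants in the next two lemmas do not depend on $\epsilon$.

**Lemma 7** *Every $\kappa$-regular $\psi$ has a smooth "encoder" $F:\mathbb R^D\to\mathbb R^d$, with $|F|\le2$ and $\|J_F\|_{\rm op}\le6/a$, such that for $z\in\mathcal B_d$ and $|x-\psi(z)|<2a$,*

$$|F(x)-z|\le10a,\qquad\|J_F(x)-J_\psi(z)^T\|_{\rm op}\le C\epsilon.$$

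*Proof* Suppose that $|x-\psi(z)|<5a$ with $z\in\mathcal B_d$. The function $y\mapsto\frac12|x-\psi(y)|^2$ has Hessian $I-A(y)$, where $\|A(y)\|_{\rm op}\le\kappa|x-\psi(y)|$. On the ball $|y-z|\le1/(4\kappa)$ this Hessian is at least $I/2$, and the gradient at $z$ has norm below $5a$. So the ball contains a unique critical point $y$. It is the minimizer there, and $|y-z|\le10a$.

Suppose that $z'\in\mathcal B_d$ also satisfies $|x-\psi(z')|<5a$. Then (R3) and Eq. (2) give $|z-z'|\le20a$. The critical point obtained from $z'$ lies within $30a$ of $z$, so it equals $y$.

Thus $F_0(x)=y$ is well defined on the open $5a$-neighborhood of $\psi(\mathcal B_d)$. By the implicit function theorem it is smooth, and

$$J_{F_0}(x)=(I-A(y))^{-1}J_\psi(y)^T.$$

Here $\|A(y)\|_{\rm op}\le5\epsilon$ and $\|J_\psi(y)-J_\psi(z)\|_{\rm op}\le10\epsilon$.

Finally take $F=\chi F_0$. The smooth cutoff $\chi:\mathbb R^D\to[0,1]$ equals 1 within distance $3a$ of $\psi(\mathcal B_d)$, vanishes beyond distance $4a$, and satisfies $|\nabla\chi|\le2/a$. □

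A *model* of dimensionality $d$ is a triple $(\psi,T,\sigma)$ as in Definitions 1 and 2. Its *generator* is $h=\psi\circ T$, which is $2/\sqrt d$-Lipschitz. Write $\bar\Lambda=\Lambda(\bar d,\kappa)$, and set

$$p_d=\big\lceil400\,\epsilon^{-6}\kappa^2(1+\kappa^2/d)\big\rceil,\qquad\zeta=\bar\Lambda^{-C_\epsilon}.$$

We choose $C_\epsilon$, depending only on $\epsilon$, so that for all $d\le\bar d$, with $p=p_d$,

$$\zeta\le1/\sqrt{dp},\qquad\text{and}\qquad3^p\sqrt{2p+1}\,\zeta\le\epsilon/\sqrt d\quad\text{if }\kappa^2<d.\tag{12}$$

This is possible because $\bar\Lambda\ge\max(2,\bar d,\kappa^2)$, and because $\bar\Lambda\ge2^{\kappa^2}$ when $\kappa^2<\bar d$.

**Lemma 8** *Let $(\psi,T,\sigma)$ and $(\tilde\psi,\tilde T,\tilde\sigma)$ be models of dimensionality $d\le\bar d$ whose generators satisfy $\|\Pi_{4p_d}(h-\tilde h)\|\le\zeta$. Let $F$ be the encoder of $\tilde\psi$. For every unit $u\in\mathbb R^d$, the function $F_u=\langle F,u\rangle$ satisfies*

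$$\mathbb E|\nabla F_u(h(g))|^2\le1+C\epsilon,\qquad\operatorname{Var}F_u(h(g))\ge(1-C\epsilon)\tilde\sigma^2.$$

*Proof* Write $p=p_d$ and $\Delta=h-\tilde h$. Lemma 6 and the choice of $p$ give $\mathbb P(|\Delta|\ge2a)\le\epsilon^2a^2$.

Let $\tau=(\partial_u\tilde\psi)\circ\tilde T$, which is a unit vector field. Applying Lemma 7 separately where $|\Delta|<2a$ and where $|\Delta|\ge2a$, we get

$$\|(\nabla F_u)\circ h-\tau\|\le C\epsilon.\tag{13}$$

This proves the first inequality.

Put $\tilde T_u=\langle\tilde T,u\rangle$ and $f=F_u\circ h-\tilde T_u$. We claim that

$$\|\Pi_pf-\mathbb Ef\|\le C\epsilon/\sqrt d.\tag{14}$$

*Case $\kappa^2\ge d$.* We have $|f|\le10a$ where $|\Delta|<2a$, and $|f|\le3$ everywhere. Hence $\|f\|\le13a\le13\epsilon/\sqrt d$.

*Case $\kappa^2<d$.* The field $\tau$ is $2\kappa/\sqrt d$-Lipschitz, so Eq. (10) gives $\|\tau-\Pi_p\tau\|\le2\kappa/\sqrt p\le\epsilon$. By (R1), $\nabla\tilde T_u=J_{\tilde h}^T\tau$. Therefore

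$$\nabla f=J_h^T\big((\nabla F_u)\circ h-\tau\big)+J_\Delta^T(\tau-\Pi_p\tau)+J_\Delta^T\,\Pi_p\tau.$$

The operator norms of $J_h$ and $J_\Delta$ are at most $4/\sqrt d$. Together with Eq. (13), this bounds the norms of the first two terms by $C\epsilon/\sqrt d$.

For the third term, let $v$ be a vector polynomial of degree at most $p$ with $\|v\|=1$. The matrix $(\Pi_p\tau)v^T$ has degree at most $2p$, and its norm is at most $3^p$ by Eq. (11). Hence, by Eqs. (10)–(12),

$$\big|\mathbb E\langle J_\Delta^T\Pi_p\tau,\,v\rangle\big|\le3^p\|\Pi_{2p}J_\Delta\|\le3^p\sqrt{2p+1}\,\zeta\le\epsilon/\sqrt d.$$

It follows that $\|\Pi_p\nabla f\|\le C\epsilon/\sqrt d$. Eqs. (10) and (11) now give Eq. (14).

In both cases, the standard deviation of $F_u\circ h$ is at least the norm of its Hermite components of degrees $1,\dots,p$. By (A1), (A2) and Eqs. (10) and (14), this norm is at least

$$\|\tilde T_u-\mathbb E\tilde T_u\|-\|\tilde T_u-\Pi_p\tilde T_u\|-\frac{C\epsilon}{\sqrt d}\ \ge\ \tilde\sigma-\frac{2\tilde\sigma}{\sqrt p}-\frac{C\epsilon}{\sqrt d}.$$

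Since $\tilde\sigma\ge1/\sqrt{3d}$, the second inequality follows. □

### 6.2 The algorithm

Fix the absolute constant $\epsilon$ so that, with the constant $C$ of Lemma 8,

$$1+C\epsilon\le1.005,\qquad(1-C\epsilon)(1+\epsilon)^{-2}\ge0.995.$$

Put $R=\max_{m\le\bar d}\binom{m+4p_m}{m}$ and $n_1=\lceil640R/\zeta^2\rceil$. By Eq. (1), both numbers are at most $\bar\Lambda^C$.

1. Draw one point and take it as the origin. Draw $n_1$ further points, and let $V$ be their linear span.

2. For each $m\le\bar d$, consider the $V$-valued polynomials on $\mathbb R^m$ of degree at most $4p_m$ and norm at most 2. Take a $\zeta/4$-net of this set with at most $(1+16/\zeta)^{n_1R}$ elements. Also cover $[1/\sqrt{3m},1/\sqrt m]$ by at most $C$ intervals whose endpoints have ratio at most $1+\epsilon$.

3. For each $m$, each net element $P$ and each interval, choose a model of dimensionality $m$ with $\|\Pi_{4p_m}\tilde h-P\|\le\zeta/2$ and $\tilde\sigma$ in the interval, if one exists. Let $\mathcal F$ be the list of the encoders of the chosen models.

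4. Draw $n_2=\lceil C\kappa^4\bar d^{\,4}\log(2+\bar d\,|\mathcal F|)\rceil$ new points. Discard $F\in\mathcal F$ if the empirical mean of $J_FJ_F^T$ has an eigenvalue above $1.01$. For each remaining $F$, let $v(F)$ be the smallest eigenvalue of the empirical covariance matrix of $F$.

5. Let $v^*$ be the largest of these values. Return the largest $m$ for which some remaining $F:\mathbb R^D\to\mathbb R^m$ has $v(F)\ge0.7\,v^*$. If no encoder remains, return 1.

The choices in steps 2 and 3 can be made in advance for coordinate subspaces and then rotated onto $V$, so the estimator is measurable. Since $\log(2+|\mathcal F|)\le\bar\Lambda^C$, it uses at most $\bar\Lambda^C$ points, whatever the value of $D$.

*Proof of Theorem 2* Condition on the first point. After the translation, the data follow a model $(\psi,T,\sigma)$ whose generator satisfies $|h|\le2$. Write the next $n_1$ points as $h(g_i)$.

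*The list contains a good encoder.* For an orthonormal Hermite polynomial $H$, the vector $n_1^{-1}\sum_iH(g_i)h(g_i)$ lies in $V$. Its mean squared distance from the coefficient $\mathbb E[Hh]$ is at most $4/n_1$.

Sum over the at most $R$ coefficients of degree at most $4p_d$, and apply Markov's inequality. With probability at least $0.9$, $\Pi_{4p_d}h$ is within $\zeta/4$ of its projection on the $V$-valued polynomials. It is then within $\zeta/2$ of a net element.

In that event the true model is eligible in step 3. So step 3 chooses a model of dimensionality $d$ with $\|\Pi_{4p_d}(h-\tilde h)\|\le\zeta$ and $\tilde\sigma\ge\sigma/(1+\epsilon)$. By Lemma 8, its encoder $F^\circ$ satisfies, under the law of the data,

$$\mathbb E\,J_{F^\circ}J_{F^\circ}^T\preceq1.005\,I,\qquad\operatorname{Cov}F^\circ\succeq0.995\,\sigma^2I.$$

*The empirical matrices are accurate.* For every $F\in\mathcal F$, the entries of $F$, $FF^T$ and $J_FJ_F^T$ are bounded by $C\kappa^2$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all their empirical means are within $c/\bar d^{\,2}$ of their expectations.

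For a suitable $c$, all the matrices of step 4 then have operator norm error at most $0.005/(3\bar d)\le0.005\,\sigma^2$. In particular $F^\circ$ remains, and $v^*\ge v(F^\circ)\ge0.99\,\sigma^2$.

*The output is $d$.* Let $F:\mathbb R^D\to\mathbb R^m$ be any remaining encoder. By (R1), $\mathbb E|\nabla(F_u\circ\psi)|^2\le1.02$ for every unit $u$. Condition (A3) gives

$$v(F)\le\big(\tfrac43\cdot1.02+0.005\big)\sigma^2=1.365\,\sigma^2.$$

Hence $0.7\,v^*<0.99\,\sigma^2\le v(F^\circ)$, and the output is at least $d$.

If $m>d$, there is a unit $u\in\mathbb R^m$ for which $F_u\circ\psi$ is uncorrelated with the $d$ functions in (A3). Then

$$v(F)\le\big(\tfrac23\cdot1.02+0.005\big)\sigma^2=0.685\,\sigma^2<0.693\,\sigma^2\le0.7\,v^*.$$

So the output is exactly $d$, with probability at least $4/5$. □

## 7 Conclusions and future works

For uniformly sampled balls under $\kappa$-regular embeddings, with $d\ge10$, $\kappa\ge\kappa_0$ and unrestricted ambient dimension, the logarithm of the sample complexity of id estimation has the order of $\log\binom{d+\lceil\kappa^2\rceil}{d}$. The lower bound applies to every estimator. It therefore limits both the calibration of $\mathrm{MiND_{KL}}$ and the asymptotic correction of IDEA, even when the density is exactly their reference density. The upper bound shows that exponential growth in $d$ is not inherent in this model as long as $\kappa=o(\sqrt d)$.

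Three questions remain open. First, we have not determined the best constant in the exponent, and our constants give no useful numerical bound at the sample sizes of the usual benchmarks. Second, our examples need an ambient dimension that grows with the curvature, and we do not know whether the same lower bound holds when $D$ is a fixed power of $d$. Third, the estimator of Sect. 6 searches a very large list, and we do not know whether its sample size can be attained in time polynomial in $\Lambda(\bar d,\kappa)$ and $D$.
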